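# Oracle inequalities for graph-structured generalized linear models with an unknown response family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Zhou and Zhang [25] proved oracle inequalities for sGLMg, a penalized likelihood estimator that uses a graph on the predictors. Their estimator requires the exponential family of the response, and their bounds can deteriorate exponentially with the size of the coefficient vector. For Gaussian predictors we construct an estimator that needs neither the family nor a bound on the coefficients. It is computed from polynomially many convex programs with the same graph penalty. For every family with natural parameter space $\mathbb R$, we bound its directional error by a Hellinger information of the true model, with absolute constants. The bound is minimax optimal even against estimators that know the family. This holds for each fixed model with finite Fisher information once the sample size exceeds a multiple of the effective dimension, and for logistic regression at every detectable signal strength. We also bound the error of the whole coefficient vector, and we determine the cost of not knowing the family when the response is nearly noiseless.

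**Keywords and phrases:** Predictor graph, semiparametric generalized linear models, matched pairs, oracle inequalities, minimax rates.

**Contents**

1. Introduction
2. Matched sGLMg for an unknown response family
3. Theoretical properties of matched sGLMg
4. Minimax optimality
5. Conclusion

Appendix: Proofs

## 1. Introduction

Regression with more predictors than observations requires structural assumptions. The Lasso exploits sparsity of single coefficients, and the group Lasso exploits sparsity of prescribed blocks. The latent group Lasso [22] lets the blocks overlap. Yu and Liu [24] took as blocks the neighborhoods of a graph on the predictors, such as the graph of their precision matrix.

Zhou, Zhou and Zhang [25] carried this penalty over to generalized linear models (GLMs), building on [3]. Their main result, [25, Theorem 5], bounds the prediction error of their estimator sGLMg by a quantity whose leading term is
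$$
\frac{12\,\lambda_n^2\,\mathcal K_G}{c_n^2\,\kappa}. \tag{1}
$$
Here $\mathcal K_G$ counts active neighborhoods, $\kappa$ is a restricted eigenvalue, and $\lambda_n$ is proportional to $\sqrt{\log p/n}$. The family must be known, and the graph norm of the coefficient vector must be at most a number $b$. The proof uses $c_n$ as a lower bound for the response variance on an interval of length proportional to $b$, although it is printed as a maximum. In logistic regression, (1) is therefore exponentially large in $b$. The predictors must also be bounded. As [25] points out, this excludes the Gaussian graphical models that motivate the method.

Other work deals with these restrictions separately. Restricted strong convexity [20] covers sub-Gaussian predictors, with a known family and model-dependent constants. The effect of the signal strength has been analyzed for known families without sparsity, in logistic regression [5, 6, 10] and in Poisson regression [13]. The $\rho$-estimator of [1] has a risk bound that is uniform over families, but it needs the family and solves a nonconvex problem. Ning, Zhao and Liu [21] allow an unknown family in high dimensions by using a pairwise likelihood, with inference as their aim.

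Two results are closest to ours. The generalized Lasso of Plan and Vershynin [23] needs no model for the response, but its error is governed by the best linear approximation to the response and can be far from optimal. Matsumoto and Mazumdar [18] obtain the optimal logistic rate up to logarithmic factors without knowing the link. Their result concerns binary responses, ordinary sparsity and identity covariance.

We give one estimator for all families, with unknown covariance and an arbitrary graph. Let $H$ be the effective dimension. For well-conditioned neighborhoods of size at most $N_{\max}$ and unit weights, it has order $\mathcal K_G(N_{\max}+\log p)/\kappa+\log n$. We estimate the direction of the coefficient vector with error at most
$$
C\,\delta\sqrt{\frac{H}{n\,\mathcal I_n(\delta)}}\qquad\text{whenever } n\,\mathcal I_n(\delta)\ge C_0H. \tag{2}
$$
The constants are absolute, and $\mathcal I_n(\delta)$ measures in Hellinger distance how the response reacts to a shift of size $\delta$ in the standardized linear predictor. The estimator does not use $\delta$. In regular cases (2) is the minimax rate given by the Fisher information.

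The construction draws on several earlier ideas. Conditioning on an unordered pair of responses eliminates the family [11, 15]. Under a Gaussian design, regression on a transformed response recovers the direction [14]. Repeated localization along a pilot direction comes from [9], and Gaussian rejection weights for localization come from [7]. Adding noise so that a sample can be reused comes from adaptive data analysis [8]. The step specific to this paper is to show that clipped response differences, taken within random Gaussian slices, capture a fixed fraction of $\mathcal I_n$ in every family.

Section 2 defines the estimator. Section 3 states the oracle inequalities, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Matched sGLMg for an unknown response family

Let $F$ be a nondegenerate probability distribution on $\mathbb R$. Put $\phi(\theta)=\log\int e^{\theta y}F(dy)$ and $P_\theta(dy)=e^{\theta y-\phi(\theta)}F(dy)$. Given $\mathbf X\in\mathbb R^p$, the response $Y$ has law $P_{\beta_0^*+\beta^{*\top}\mathbf X}$. The distribution $F$ is unknown.

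Let $G$ be an undirected graph on the predictors, and let $\mathcal N_j$ consist of $j$ and its neighbors. For weights $d_j>0$, the graph norm is
$$
\|\beta\|_{G,d}=\min\Big\{\sum_{j=1}^p d_j\|W^{(j)}\|_2:\ \sum_{j=1}^pW^{(j)}=\beta,\ \operatorname{supp}(W^{(j)})\subset\mathcal N_j\Big\}.
$$
Write $\|x\|_\Sigma^2=x^\top\Sigma x$, $d_{\min}=\min_jd_j$ and $N_{\max}=\max_j|\mathcal N_j|$. The following assumptions are in force throughout.

- **(B1)** $\mathbf X\sim N(0,\Sigma)$ with $\Sigma$ unknown and nonsingular, $\phi$ is finite on $\mathbb R$, and $\beta^*\ne0$.
- **(B2)** There is $\Psi$ such that $\|\Delta\|_{G,d}\le\Psi\|\Delta\|_\Sigma$ whenever $\|\beta^*+\Delta\|_{G,d}\le\|\beta^*\|_{G,d}+\frac12\|\Delta\|_{G,d}$.

**Remark:** With Gaussian predictors the model is only defined when $\phi$ is finite everywhere. We place no bound on $\beta^*$ or $\phi''$, and no moment condition on the marginal law of $Y$. Section 3.1 shows that (B2) follows from the structural assumptions of [25].

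Define the signal strength, the direction and the standardized index by
$$
B=\|\beta^*\|_\Sigma,\qquad u=\beta^*/B,\qquad Z=u^\top\mathbf X,
$$
and put $\theta^*(z)=\beta_0^*+Bz$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a sufficiently large absolute constant $C_1\ge1$, and then a sufficiently large absolute constant $C_0$. The tuning parameters are numbers $\lambda$ and $H$ with
$$
\lambda\ge\mathbb E\max_j\frac{\|\mathbf X_{\mathcal N_j}\|_2}{d_j},\qquad H\ge\lambda^2\Psi^2+\log n. \tag{3}
$$
Neither depends on $F$, $\beta_0^*$ or $B$, and Corollary 1 below selects $H$ from the data. Put $R=20C_1\sqrt H$ and $\sigma=40C_1$.

Split an i.i.d. sample into three parts of size $n\ge3$. The first part is $(\mathbf X_i,Y_i)_{i\le n}$. Let $\mathbb X$ be the design matrix of the second part divided by $\sqrt n$, and let $\hat\Sigma=\mathbb X^\top\mathbb X$. The third part is used only in Theorem 2. Define
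$$
\mathsf P(v)=\arg\min_x\Big\{\tfrac12x^\top\hat\Sigma x-v^\top x+4C_1\lambda\|x\|_{G,d}\Big\}. \tag{4}
$$
We take the minimizer of least Euclidean norm, and set $\mathsf P(v)=0$ if there is none.

A *matching step* with slicing vector $\pi\in\mathbb R^p$ produces candidates as follows.

- Independently for each $i\le n$, put observation $i$ in slice $j\in\mathbb Z$ with probability $\frac13e^{-(\pi^\top\mathbf X_i-j)^2/2}$. These probabilities sum to less than one, and the observation is otherwise discarded.
- Within each slice, form disjoint pairs in order of index, dropping a leftover observation. For the $l$th pair $(i,i')$, put $U_l=(\mathbf X_i-\mathbf X_{i'})/\sqrt2$ and $D_l=Y_i-Y_{i'}$.
- For each nonzero value $\gamma$ among the $|D_l|$, clip all $D_l$ to $[-\gamma,\gamma]$ and rescale the result to a Euclidean unit vector $\psi$. With $a=\sum_l\psi_lU_l$, the candidate is
$$
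\mathsf P\big(a+(\pi^\top a)\hat\Sigma\pi\big). \tag{5}
$$

*Matched sGLMg* starts from $x_0=0$ and runs $K=1+\lceil2\log_2n\rceil$ rounds. Round $k=0,\dots,K-1$ does the following.

- Draw $\zeta\sim N(0,I_n)$. Put $y=\mathbb Xx_k/\sigma+\zeta$ and $\bar\pi=\mathsf P(\mathbb X^\top y)/R$.
- Run a matching step for $\pi=0$. Also run one for each $\pi=\rho\bar\pi$, $0<\rho\le1$, such that $1+\|\pi\|_{\hat\Sigma}^2\in\{2,4,8,\dots\}\cap[1,n^4]$.
- Let $x_{k+1}$ have the largest $\|\cdot\|_{\hat\Sigma}$ among $x_k$ and all these candidates.

The output is $\hat x=x_K$. It requires $O(n\log^2n)$ convex programs of the form (4). We measure its directional error through $\hat u=\hat x/\|\hat x\|_\Sigma$.

We keep the longest candidate because every candidate will lie within distance $R$ of the line $\mathbb Ru$. A longer candidate thus has a better guarantee on its direction, which permits thinner slices in the next round.

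## 3. Theoretical properties of matched sGLMg

### 3.1. The connections with the assumptions for sGLMg

Let $J^*=\operatorname{supp}(\beta^*)$. Let $\mathcal K_G$ be the smallest $k$ such that every vector supported in $J^*$ has an optimal decomposition with at most $k$ nonzero terms. The structural assumptions of [25] give the following.

- **(A4)** $\mathcal N_j\subset J^*$ for all $j\in J^*$.
- **(A6)** If an optimal decomposition of $\Delta$ satisfies $\sum_{j\notin J^*}d_j\|W^{(j)}\|_2\le3\sum_{j\in J^*}d_j\|W^{(j)}\|_2$, then $\|\Delta\|_\Sigma^2\ge\kappa\sum_{j\in J^*}d_j^2\|W^{(j)}\|_2^2$.

In [25], (A6) has an additive slack. A fixed slack disappears on rescaling $\Delta$.

**Proposition 1.**

- *(a) Under (A4) and (A6), assumption (B2) holds with $\Psi^2=16\mathcal K_G/\kappa$.*
- *(b) Without (A4), let $S$ be any set whose neighborhoods cover all nodes within distance two of $J^*$. Then (B2) holds with $\Psi^2=16\sum_{j\in S}d_j^2/\lambda_{\min}(\Sigma)$.*
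- *(c) If the predictors have unit variance and each block $\Sigma_{\mathcal N_j\mathcal N_j}$ has operator norm at most $\Lambda$, then $\lambda=(\sqrt{N_{\max}}+\sqrt{2\Lambda\log p})/d_{\min}$ satisfies (3). One may always take $\Lambda=N_{\max}$.*

### 3.2. The accuracy of one matching step

Define the norm
$$
\|x\|_H=\max\big\{\|x\|_\Sigma,\ \lambda\|x\|_{G,d}/\sqrt H\big\},
$$
and let $\|\cdot\|_H^*$ be its dual. Combining two norms in this way to reach very small failure probabilities follows [2]. Taking $\Delta=-\beta^*$ in (B2) shows that $\|u\|_H=1$. In this subsection we assume $n\ge C_0H$.

**Lemma 1.** *There is an event $\mathfrak A$, depending only on $\mathbb X$, with $\mathbb P(\mathfrak A)\ge1-2e^{-H}$, on which*
$$
|x^\top(\hat\Sigma-\Sigma)x'|\le\eta\|x\|_H\|x'\|_H\quad\text{for all }x,x',\qquad \eta=C\sqrt{H/n}\le\tfrac1{10}.
$$

**Lemma 2.** *On $\mathfrak A$, if $\tau\in\mathbb R$ and $\|v-\tau\hat\Sigma u\|_H^*\le C_1\sqrt H$, then $\|\mathsf P(v)-\tau u\|_H\le R$.*

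In the next two lemmas we condition on a matrix $\mathbb X$ in $\mathfrak A$. The vector $\pi$ is nonrandom and within $\|\cdot\|_H$-distance one of $\mathbb Ru$, and $A=1+\|\pi\|_\Sigma^2$.

**Lemma 3.** *With probability at least $1-Cne^{-14H}$, every candidate $x$ of the matching step satisfies*
$$
\|x-\tau u\|_H\le R\quad\text{for some }\tau\in[-R\sqrt A,\ 3\sqrt{nA}].
$$

The length of the best candidate depends on the information in the response. The squared Hellinger distance between $P_\theta$ and $P_{\theta'}$ is
$$
h^2(\theta,\theta')=1-\exp\Big\{\phi\Big(\frac{\theta+\theta'}2\Big)-\frac{\phi(\theta)+\phi(\theta')}2\Big\}. \tag{6}
$$
By convexity, it increases when the interval between $\theta$ and $\theta'$ is enlarged. Put
$$
\mathcal I_n(\delta)=\mathbb E\Big[h^2\big(\theta^*(Z),\theta^*(Z-\delta\operatorname{sgn}Z)\big)\,\min\{1,n\delta e^{-Z^2/2}\}\Big]. \tag{7}
$$
The second factor reflects the chance of finding a partner whose index is within $\delta$ of $Z$. Let $\mathcal I_\infty$ denote (7) without that factor. We call $\delta\in(0,1]$ *admissible* if $n\mathcal I_n(\delta)\ge C_0H$.

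**Lemma 4.** *Suppose also that $\delta$ is admissible and $A\le\delta^{-2}$. With probability at least $1-Cne^{-14H}$, some candidate satisfies the conclusion of Lemma 3 with $\tau\ge c\sqrt{A\,n\,\mathcal I_n(\delta)}$.*

### 3.3. The oracle inequalities for matched sGLMg

Iterating these lemmas gives the main result.

**Theorem 1.** *Assume (B1), (B2) and (3). Let $\delta$ be admissible and put*
$$
\alpha=\delta\sqrt{\frac H{n\,\mathcal I_n(\delta)}}.
$$
*With probability at least $1-Ce^{-H}$,*
$$
\|\hat u-u\|_{G,d}\le\frac{C\alpha\sqrt H}\lambda,\qquad
\|\hat u-u\|_2\le\frac{C\alpha\sqrt H}{\lambda d_{\min}},\qquad
\|\hat u-u\|_\Sigma^2\le C\alpha^2 .
$$
*The constants do not depend on $F$, $\beta_0^*$, $\beta^*$, $\Sigma$ or $G$.*

Under (A4) and (A6) one may take $H=16\lambda^2\mathcal K_G/\kappa+\log n$. This value need not be known.

**Corollary 1.** *Let $H_0$ be the smallest number of the form $2^j\log n$, $j\ge0$, that satisfies (3). By combining $O(\log n)$ runs, one obtains an estimator tuned only by $\lambda$ that satisfies Theorem 1 with $H=H_0$.*

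To evaluate the bound, let
$$
I_F=B^2\,\mathbb E\phi''(\theta^*(Z))
$$
be the Fisher information for a rotation of $u$.

**Corollary 2.** *In each of the following cases there is an admissible $\delta$ giving the stated bound.*

- *(a) Any model with $I_F<\infty$. If $n/H$ exceeds a number depending only on $(F,\beta_0^*,B)$, then*
$$\alpha\le C\sqrt{H/(nI_F)}.$$
- *(b) Logistic regression with $|\beta_0^*|\le1$. If $n\min(B^2,1)\ge CH$, then*
$$\alpha\le C\Big(\sqrt{\frac H{n\min(B,B^2)}}+\frac Hn\Big).$$
- *(c) Poisson regression with mean $e^{BZ}$ and $B\ge1$. If $n\ge Be^{B^2}+CHe^{B^2/2}$, then*
$$\alpha\le CB^{-1}e^{-B^2/4}\sqrt{H/n}.$$
- *(d) Nearly noiseless responses, meaning $\mathcal I_\infty(n^{-2})\ge1/2$. If $n\ge CH$, then $\alpha\le CH/n^2$.*

The same estimator achieves all four rates. For comparison, the bound of [23] is $\sqrt{H/n}$ times a noise-to-signal ratio. That ratio stays bounded below as $B\to\infty$ in case (b). In case (c) it grows like $e^{B^2/2}/B$, whereas our factor decays. The rate in (b) was obtained up to logarithmic factors in [18] for a graph without edges and $\Sigma=I$.

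The inequalities of [25] concern $\beta^*$ itself. To obtain them we estimate one scalar from the third part of the sample. Divide that part into disjoint pairs $(i,i')$, and put $D_l=Y_i-Y_{i'}$ and $S_l=\operatorname{sgn}(D_l)\,\hat x^\top(\mathbf X_i-\mathbf X_{i'})$. Let $\hat\beta=\hat s\hat x$, where $\hat s$ solves
$$
\sum_lS_l\exp\{-s|D_l|(S_l)_+\}=0, \tag{8}
$$
and $\hat s=0$ if there is no root. This does not use $F$. For two independent observations, write $D=Y_1-Y_2$, $S=\operatorname{sgn}(D)(Z_1-Z_2)$ and
$$
q=\mathbb E\big[B|D|S_+^2e^{-2B|D|S_+}\big]\in(0,1].
$$
Also put $\bar B=\max(B,1)$ and $c_*=\min\{1,\min_{|\theta-\beta_0^*|\le2}\phi''(\theta)\}$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-Ce^{-H}$,*
$$
\|\hat\beta-\beta^*\|_{G,d}\le\frac{r\sqrt H}\lambda,\qquad
\|\hat\beta-\beta^*\|_2\le\frac{r\sqrt H}{\lambda d_{\min}},\qquad
\mathbb E_{\mathbf X}(\hat\beta^\top\mathbf X-\beta^{*\top}\mathbf X)^2\le r^2
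$$
*in either of the following cases.*

- *(a) $\hat\beta$ is given by (8), $\alpha+\sqrt{H/n}\le cq$, and $r=CB(\alpha+\sqrt{H/n})/q$.*
- *(b) $F$ is known, and an intercept and the multiple of $\hat x$ are fitted on the third part by the two-parameter $\rho$-estimator of [1]. Here $\varepsilon^2:=I_F\alpha^2+H/n\le cc_*/\bar B$ and $r^2=C\bar B^3\varepsilon^2/c_*$.*

Take $\delta=1$ in part (a). Once $n/H$ is large enough, the prediction error is at most $C(F,\beta_0^*,B)H/n$, without knowledge of $F$. The constant does not involve $\|\beta^*\|_{G,d}$, which can grow like $\sqrt{\mathcal K_G}$ at a fixed signal strength. For logistic regression with $|\beta_0^*|\le1$ and $1\le B\le n/(CH)$, part (b) gives $CB^3H/n$. A cubic factor thus replaces the exponential factor in (1).

## 4. Minimax optimality

Let $G$ consist of $M$ disjoint cliques of size $N$, where $M$ exceeds an absolute constant. Take $\Sigma=I$ and $d_j=1$. For $2\le k\le\sqrt M$, let $\mathcal U$ be the set of unit vectors supported on at most $k$ cliques, and put
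$$
H_G=k(N+\log M).
$$
By Proposition 1 we may take $H\le CH_G+\log n$ throughout $\mathcal U$.

**Theorem 3.** *Let $\tilde u$ be any estimator, possibly randomized, based on $n$ observations.*

- *(a) Fix any $(F,\beta_0^*,B)$ with $I_F<\infty$, known to the estimator. For some $u\in\mathcal U$, with probability at least $1/2$,*
$$\|\tilde u-u\|_2\ge c\min\{1,\sqrt{H_G/(nI_F)}\}.$$
- *(b) In logistic regression with $|\beta_0^*|\le1$ and any $B$, the same statement holds with the bound $c\min\{1,H_G/n\}$.*
- *(c) Suppose $\tilde u$ does not use $F$ or $B$. For every $\delta_0\in(0,1]$ there is a model with $u\in\mathcal U$ and $\mathcal I_\infty(\delta_0)\ge1/2$ in which, with probability at least $1/4$,*
$$\|\tilde u-u\|_2\ge c\min\{1,H_G/n^2\}.$$

In logistic regression $I_F\le\min(B,B^2)$, and in the Poisson case $I_F=B^2e^{B^2/2}$. Hence, when $\log n\le CH_G$, all four rates in Corollary 2 are optimal up to absolute constants. In cases (a)–(c) of that corollary, knowing the family would not improve the rate.

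Theorem 3(c) shows that the second factor in (7) cannot be dropped. Without it, Theorem 1 would give error at most $C\delta_0$ for arbitrarily small $\delta_0$.

Parts (a) and (b) are Fano arguments in the spirit of [10, 17]. Part (c) reduces to order-invariant procedures through Ramsey's theorem, as in [19].

## 5. Conclusion

For Gaussian predictors, the graph penalty of [24, 25] yields oracle inequalities that need neither the response family nor a bound on the coefficients. The directional error adapts to the information in the true model.

These results concern a new estimator, and they do not contain [25, Theorem 5] for bounded designs. Some design condition beyond boundedness is necessary for our rates. With independent random signs as predictors, all directions near $e_1$ produce the same logistic responses as $B\to\infty$. We have treated only canonical links, we have not optimized the absolute constants, and we do not claim that the dependence on $B$ in Theorem 2 is sharp.

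## Appendix: Proofs

**Proof of Proposition 1.** Let $J_1$ and $J_2$ be the sets of nodes within distance one and two of $J^*$. In any decomposition, the terms with $j\in J_1$ vanish outside $J_2$, and the other terms vanish on $J^*$. Restricting the former to $J^*$ and the latter to $J_2^c$ gives
$$
\|x\|_{G,d}\ge\|x_{J^*}\|_{G,d}+\|x_{J_2^c}\|_{G,d}. \tag{9}
$$
Let $\Delta$ satisfy the hypothesis of (B2). Applying (9) to $\beta^*+\Delta$ gives $\|\Delta_{J_2^c}\|_{G,d}\le\|\Delta_{J^*}\|_{G,d}+\frac12\|\Delta\|_{G,d}$. Restriction does not increase the norm, so
$$
\|\Delta\|_{G,d}\le4\|\Delta_{J_2}\|_{G,d}. \tag{10}
$$
For (b), split $\Delta_{J_2}$ into disjoint pieces supported in the $\mathcal N_j$, $j\in S$, and use Cauchy–Schwarz.

Under (A4), $J_2=J^*$ and (9) is an equality. Then (10) gives $\|\Delta_{J^{*c}}\|_{G,d}\le3\|\Delta_{J^*}\|_{G,d}$. Join an optimal decomposition of $\Delta_{J^*}$ with at most $\mathcal K_G$ terms to an optimal decomposition of $\Delta_{J^{*c}}$. They use indices in $J^*$ and $J^{*c}$ respectively, and together they are optimal for $\Delta$. Cauchy–Schwarz and (A6) give $\|\Delta_{J^*}\|_{G,d}^2\le\mathcal K_G\|\Delta\|_\Sigma^2/\kappa$, which proves (a).

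For (c), each $\|\mathbf X_{\mathcal N_j}\|_2$ has mean at most $\sqrt{N_{\max}}$ and is sub-Gaussian about its mean with variance proxy $\Lambda$. Apply the maximal inequality for $p$ sub-Gaussian variables. ■

**Proof of Lemma 1.** For all $v$ we have $v^\top x\le\|x\|_{G,d}\max_j\|v_{\mathcal N_j}\|_2/d_j$. By (3), $\mathbb E\|\mathbf X\|_H^*\le\sqrt H$. Jensen's inequality and Gaussian concentration then give, for every centered Gaussian $\xi$ with covariance at most $\Sigma$,
$$
\mathbb P\big(\|\xi\|_H^*>\sqrt H+\sqrt{2t}\big)\le e^{-t}. \tag{11}
$$

We use the matrix deviation inequality [16]. If $\Gamma$ is an $n\times p$ standard Gaussian matrix and $T$ is a subset of the Euclidean unit ball with Gaussian width $w(T)$, then with probability at least $1-2e^{-t}$,
$$
\sup_{x\in T}\big|\|\Gamma x\|_2-\sqrt n\|x\|_2\big|\le C(w(T)+\sqrt t).
$$
Take $T=\Sigma^{1/2}\{x:\|x\|_H\le1\}$, which has $w(T)\le\sqrt H$, and take $t=H$. This gives $|x^\top(\hat\Sigma-\Sigma)x|\le C\sqrt{H/n}\,\|x\|_H^2$. Polarization completes the proof. ■

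**Proof of Lemma 2.** By homogeneity and symmetry, (B2) holds with $\tau u$ in place of $\beta^*$. For $\tau=0$ this is trivial. Put $\epsilon=C_1\sqrt H$. The objective in (4) at $\tau u+\Delta$ exceeds its value at $\tau u$ by at least
$$
\tfrac12\|\Delta\|_{\hat\Sigma}^2-\epsilon\|\Delta\|_H+4C_1\lambda\big(\|\tau u+\Delta\|_{G,d}-\|\tau u\|_{G,d}\big). \tag{12}
$$

If $\|\Delta\|_H>\|\Delta\|_\Sigma$, then $\|\Delta\|_{G,d}>\Psi\|\Delta\|_\Sigma$ by (3). By (B2), the last term of (12) exceeds $2C_1\lambda\|\Delta\|_{G,d}=2\epsilon\|\Delta\|_H$, so (12) is positive.

If $\|\Delta\|_H=\|\Delta\|_\Sigma$, then (12) is at least $\frac14\|\Delta\|_H^2-5\epsilon\|\Delta\|_H$ on $\mathfrak A$.

Thus (12) is positive whenever $\|\Delta\|_H>20\epsilon=R$. Minimizers therefore exist, and all lie within distance $R$ of $\tau u$. ■

**Proof of Lemma 3.** Write $\pi=su+\pi_\perp$ with $s=\pi^\top\Sigma u$. The hypothesis on $\pi$ gives $\|\pi_\perp\|_\Sigma\le1$ and $\|\pi_\perp\|_H\le2$. Define
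$$
\Sigma_\pi=(\Sigma^{-1}+\pi\pi^\top)^{-1}=\Sigma-\frac{\Sigma\pi\pi^\top\Sigma}A,
$$
$$
\omega^2=u^\top\Sigma_\pi u=1-\frac{s^2}A=\frac{1+\|\pi_\perp\|_\Sigma^2}A\in\Big[\frac1A,\frac2A\Big]. \tag{13}
$$

Condition on the slice labels. The observations remain independent. In slice $j$ we have $\mathbf X_i\sim N(j\Sigma\pi/A,\Sigma_\pi)$, and the law of $Y_i$ given $\mathbf X_i$ is unchanged. The variables $z_l=u^\top U_l/\omega$ are therefore i.i.d. standard normal. Put
$$
f=\frac{\Sigma^{-1}\Sigma_\pi u}\omega=\omega u-\frac s{A\omega}\pi_\perp .
$$
Since $|s|\le\sqrt A$ and $\pi^\top\Sigma f=s/(A\omega)$, we have
$$
\|f\|_H\le3,\qquad f+(\pi^\top\Sigma f)\pi=u/\omega. \tag{14}
$$

The residuals $U_l-z_l\Sigma f$ are i.i.d. centered Gaussian with covariance at most $\Sigma_\pi$. They are independent of all the $(Z_i,Y_i)$, because $Y_i$ depends on $\mathbf X_i$ only through $Z_i$. Each vector $\psi$ is determined by the labels and responses. Hence
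$$
a=T\,\Sigma f+\xi,\qquad T=\sum_l\psi_lz_l,
$$
where, given the labels and all $(Z_i,Y_i)$, the vector $\xi$ is centered Gaussian with covariance at most $\Sigma_\pi$. By (14),
$$
a+(\pi^\top a)\hat\Sigma\pi-\tau\hat\Sigma u=T(\Sigma-\hat\Sigma)f+\xi+(\pi^\top\xi)\hat\Sigma\pi_\perp,\qquad
\tau=\frac T\omega+s\,\pi^\top\xi. \tag{15}
$$

Let $t=14H$. For each of the at most $n$ vectors $\psi$, the following hold outside an event of probability $Ce^{-t}$:
$$
\|\xi\|_H^*\le\sqrt H+\sqrt{2t},\qquad|\pi^\top\xi|\le\sqrt{2t},\qquad|T|\le2\sqrt n,\qquad T\ge-\sqrt{2t}. \tag{16}
$$
The first is (11). The second follows from $\pi^\top\Sigma_\pi\pi\le1$, and the third from $|T|\le\|z\|_2$.

For the fourth, condition on the labels and responses. The variables $Z_i/\omega$ are then independent, with densities $e^{-V}$ satisfying $V''\ge1$, since the likelihood is log-concave. By the Brascamp–Lieb inequality [4], every exponential tilt of such a density has variance at most one. So each variable is sub-Gaussian about its mean with variance proxy one, and so is $T$. Within a slice, the conditional mean of $Z_i$ increases with $Y_i$, and $\psi_l$ has the sign of $D_l$. Thus $T$ has nonnegative conditional mean, and the fourth bound follows.

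Under (16), the right side of the first identity in (15) has dual norm at most
$$
3\eta|T|+\|\xi\|_H^*+2|\pi^\top\xi|\le C\sqrt H.
$$
We choose $C_1$ larger than this constant and apply Lemma 2. Finally, (13), (15) and (16) give $-2\sqrt{2tA}\le\tau\le3\sqrt{nA}$, and $2\sqrt{2t}\le R$. ■

**Proof of Lemma 4.** Keep the preceding notation. Put $L^2=n\mathcal I_n(\delta)$ and $\nu=\sqrt2B\omega$, so that the natural parameters in pair $l$ differ by $\nu z_l$. Let $\chi_l$ be $\nu D_l$ clipped to $[-1,1]$. Let $V_j=\mathbb E\chi^2$ for a pair in slice $j$. If slice $j$ has $n_j$ members, put $V=\sum_j\lfloor n_j/2\rfloor V_j$.

*Step 1: some candidate has $T\ge c\sqrt V$.* Condition on the labels. Given the two indices and the unordered responses of a pair, $D=\pm|D|$ with probabilities proportional to $e^{\pm\nu z|D|/2}$. Since $\cosh(x+x')\ge\cosh x\cosh x'$ when $xx'\ge0$, the conditional mean of $e^{-\chi z/2}$ is
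$$
\frac{\cosh\{(\nu|D|-|\chi|)z/2\}}{\cosh(\nu|D|z/2)}\le\frac1{\cosh(|\chi|z/2)}\le1-c\,\chi^2\,1\{|z|\ge1/5\}. \tag{17}
$$

Take three independent observations from slice $j$. Given the first two, with probability at least $1/2$ the third satisfies both $|z_{13}|\ge1/5$ and $|z_{23}|\ge1/5$. Also $\chi_{12}^2\le2\chi_{13}^2+2\chi_{23}^2$, because $\min(\nu|y-y'|,1)$ is a metric. Therefore
$$
V_j\le8\,\mathbb E\big[\chi^2\,1\{|z|\ge1/5\}\big].
$$
With (17), this gives $\mathbb E\exp(-\sum_l\chi_lz_l/2)\le e^{-cV}$. Markov's inequality and Chernoff's bound show that, outside probability $2e^{-cV}$,
$$
\sum_l\chi_lz_l\ge cV,\qquad\sum_l\chi_l^2\le2V.
$$

Clipping is piecewise linear in the clipping level. Hence $\chi=w_1\psi^{(1)}+w_2\psi^{(2)}$ for some $w_1,w_2\ge0$ and at most two of the unit vectors used by the algorithm. Their inner product is nonnegative, so $w_1+w_2\le\sqrt2\|\chi\|_2$. One of them therefore has $T\ge c\sqrt V$.

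*Step 2: clipped differences dominate the Hellinger distance.* Let $Y_1\sim P_{\theta_1}$ and $Y_2\sim P_{\theta_2}$ be independent, with $\theta_1-\theta_2=B\delta$. Note that $\delta\le A^{-1/2}\le\omega$, so $B\delta\le\nu$. By (6) and the same conditioning as above,
$$
(1-h^2(\theta_1,\theta_2))^2=\mathbb Ee^{-B\delta D/2}=\mathbb E\frac1{\cosh(B\delta D/2)}.
$$
We have $1-1/\cosh(x/2)\le\min(x^2,1)$, and given $|D|$ the positive sign is at least as likely as the negative sign. Thus
$$
h^2(\theta_1,\theta_2)\le\mathbb E\chi^2\le2\,\mathbb E\chi_+^2. \tag{18}
$$
The family $P_\theta$ is stochastically increasing, so the last expectation can only increase when $\theta_1$ is raised or $\theta_2$ is lowered.

*Step 3: summing over slices.* Slice $j$ has probability $p_j=(3\sqrt A)^{-1}e^{-j^2/(2A)}$, and within it $Z\sim N(js/A,\omega^2)$. For $z\in\mathbb R$, let $j(z)$ be $sz$ rounded toward zero. We use three facts.

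- Given $Z=z$, the probability of slice $j(z)$ is $(3\sqrt v)^{-1}e^{-(sz-j(z))^2/(2v)}\ge1/8$, where $v=1+\|\pi_\perp\|_\Sigma^2\in[1,2]$.
- Since $j(z)^2\le Az^2$, we have $p_{j(z)}\ge\delta e^{-z^2/2}/3$.
- The slice mean $j(z)s/A$ lies between $0$ and $z$. Since $\delta\le\omega$, a partner $Z'$ from that slice satisfies $\operatorname{sgn}(z)(z-Z')\ge\delta$ with probability at least $\mathbb P(Z\ge1)$.

Integrating over the index of the first member of a pair and using (18) gives
$$
\sum_jnp_j\min(1,np_j)V_j\ge cL^2. \tag{19}
$$

*Step 4: concentration of $V$.* The variable $V$ increases when observations are added. We may therefore replace $n$ by a Poisson sample size with mean $n/2$, at a cost $e^{-n/6}$ in probability. The slice counts are then independent Poisson variables with means $\mu_j=np_j/2$.

Split count $j$ into $\lceil\mu_j\rceil$ independent Poisson counts of equal mean. The number of these that are at least two is a lower bound for $\lfloor n_j/2\rfloor$, and its expectation is at least $c\mu_j\min(1,\mu_j)$. By (19), $V$ dominates a sum of independent $[0,1]$-valued variables with mean at least $cL^2$. So $V\ge cL^2$ outside probability $e^{-cL^2}+e^{-n/6}$.

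Since $n\ge L^2\ge C_0H$, all these exceptional probabilities are at most $Ce^{-14H}$. The candidate from Step 1 has $T\ge cL$. By (13), (15) and (16), it has $\tau\ge cL\sqrt{A/2}-\sqrt{28HA}$, which is at least $cL\sqrt A$ for large $C_0$. ■

**Proof of Theorem 1.** Admissibility implies $n\ge C_0H$ and $\delta\ge n^{-2}$. Put $L^2=n\mathcal I_n(\delta)$.

*Step 1: reusing the sample.* The candidates of a round are functions of the data, the vector $y$, and fresh randomness for the slice labels. For an integer $m$, let $\mathfrak B_m$ be the set of such triples for which $\mathfrak A$ holds but one of the following fails:

- (i) $\|\bar\pi-mu/(\sigma R)\|_H\le1$;
- (ii) the conclusion of Lemma 3 holds for every slicing vector of the round, and that of Lemma 4 holds for those with $A\le\delta^{-2}$.

Let $\mathbb Q_m$ be the law of the triple when $y$ is replaced by $m\mathbb Xu/\sigma+\zeta$. Under $\mathbb Q_m$ we have $\mathbb X^\top y-(m/\sigma)\hat\Sigma u=\mathbb X^\top\zeta$. Given $\zeta$, this vector is $N(0,\|\zeta\|_2^2\Sigma/n)$. By (11), its dual norm is at most $C_1\sqrt H$ outside probability $2e^{-14H}$, and Lemma 2 then gives (i).

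Under $\mathbb Q_m$ the slicing vectors depend only on $(\mathbb X,\zeta)$, so they are independent of the first part of the sample. By (i) they lie within distance one of $\mathbb Ru$. Lemmas 3 and 4 apply conditionally, and
$$
\mathbb Q_m(\mathfrak B_m)\le Cn^2e^{-14H}.
$$

Now consider round $k$ of the actual algorithm, and condition on the data and all earlier randomness. Let $\mathfrak G_{k,m}=\mathfrak A\cap\{\|x_k-mu\|_H\le R+1\}$. On this event, the actual and the modified $y$ are Gaussian with identity covariance, and their means differ by a vector of squared length
$$
\|x_k-mu\|_{\hat\Sigma}^2/\sigma^2\le H.
$$
Their likelihood ratio has second moment at most $e^H$. The Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb P(\mathfrak G_{k,m}\text{ holds and round }k\text{ falls in }\mathfrak B_m)\le e^{H/2}\,\mathbb Q_m(\mathfrak B_m)^{1/2}\le Cne^{-6H}.
$$
Sum over $k<K$ and $|m|\le5n^3$, and use $H\ge\log n$. With probability at least $1-Ce^{-H}$, the event $\mathfrak A$ holds and none of these bad events occurs. We work on this event from now on.

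*Step 2: the iterates stay near the line.* If $\pi$ is within distance one of $\mathbb Ru$, then $\|\pi\|_H\le\|\pi\|_\Sigma+2\le\sqrt{5A}$. Lemma 1 gives
$$
A/2\le1+\|\pi\|_{\hat\Sigma}^2\le3A/2. \tag{20}
$$
We claim that $\|x_k-\tau_ku\|_H\le R$ for some $|\tau_k|\le5n^3$. This holds for $k=0$. If it holds for $k$, then $\mathfrak G_{k,m}$ holds for the integer $m$ nearest to $\tau_k$, so (i) and (ii) hold in round $k$. By (20), every slicing vector has $A\le2n^4$. Lemma 3 then gives the claim for $k+1$.

Write $\ell_k=\|x_k\|_{\hat\Sigma}$. The claim, Lemma 1 and (i) imply that in round $k$,
$$
c\Big(1+\frac{\ell_k}{\sigma R}\Big)\le\sqrt{1+\|\bar\pi\|_\Sigma^2}\le3+\frac{2\ell_k}{\sigma R}. \tag{21}
$$

*Step 3: the iterates grow.* Take the longest slicing vector with $1+\|\pi\|_{\hat\Sigma}^2\le\delta^{-2}/2$, or $\pi=0$ if there is none. By (20), (21) and $\delta\ge n^{-2}$, it satisfies
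$$
c\min\{1/\delta,\ 1+\ell_k/(\sigma R)\}\le\sqrt A\le1/\delta.
$$
Lemma 4 supplies a candidate of length at least $cL\sqrt A-2R$. Since $L\ge\sqrt{C_0H}$, there is an absolute $c_2>0$ such that
$$
\ell_{k+1}\ge c_2L\min\{1/\delta,\ 1+\ell_k/(\sigma R)\}.
$$
Choose $C_0$ so that $c_2L\ge2\sigma R$. Then $\ell_1\ge c_2L$ and $\ell_{k+1}\ge\min\{c_2L/\delta,2\ell_k\}$. As $2^{K-1}\ge n^2$,
$$
\ell_K\ge c_2L/\delta\ge80R. \tag{22}
$$

*Step 4: the sign is correct.* Suppose that $\tau_K<0$, and let $k$ be the round that produced $x_K$. Lemma 3 and (21) give $|\tau_K|\le3R+\ell_k/20$. Since $\ell_k\le\ell_K$,
$$
\ell_K\le1.1(|\tau_K|+R)\le5R+\ell_K/10.
$$
This forces $\ell_K\le6R$, contrary to (22). Hence $\tau_K\ge0$.

It follows that $|\,\|\hat x\|_\Sigma-\tau_K|\le R$, and (22) gives $\|\hat x\|_\Sigma\ge\ell_K/2$. Therefore
$$
\|\hat u-u\|_H\le\frac{2R}{\|\hat x\|_\Sigma}\le\frac{4R\delta}{c_2L}\le C\alpha. \tag{23}
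$$
The three inequalities follow from the definition of $\|\cdot\|_H$ and from $\|x\|_2\le\|x\|_{G,d}/d_{\min}$. ■

**Proof of Corollary 1.** We use Lepski's method [12]. Run the algorithm for every $H=2^j\log n\le n/C_0$. If a run has $\ell_K>6R$, put $v_H=\hat x/\ell_K$, $r_H=R/\ell_K$ and
$$
\mathcal C_H=\{v:\ \|v-v_H\|_{\hat\Sigma}\le4r_H,\ \ \lambda\|v-v_H\|_{G,d}\le3\sqrt H\,r_H\}.
$$
Otherwise put $\mathcal C_H=\mathbb R^p$. Let $\hat H$ be the smallest grid value for which the convex set $\bigcap_{H\ge\hat H}\mathcal C_H$ is nonempty, and output a point $v$ of that set.

Steps 1 and 2 above, with Lemma 4 omitted, do not need admissibility. Neither does the implication in Step 4 that $\ell_K>6R$ forces $\tau_K\ge0$. Put $\bar u=u/\|u\|_{\hat\Sigma}$. With probability at least $1-Ce^{-H_0}$, every run with $H\ge H_0$ and $\ell_K>6R$ therefore has $\|v_H-\bar u\|_H\le3r_H$. So $\bar u\in\mathcal C_H$ for all $H\ge H_0$.

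Hence $\hat H\le H_0$, and both $v$ and $\bar u$ lie in $\mathcal C_{H_0}$. Lemma 1 gives $\|v-\bar u\|_{H_0}\le Cr_{H_0}$, and (22) gives $r_{H_0}\le C\alpha$. Since $\alpha\le C_0^{-1/2}$ is small, normalizing $v$ yields (23). ■

**Proof of Corollary 2.** (a) By (6), $h^2(\theta,\theta+t)/t^2\to\phi''(\theta)/8$ as $t\to0$. Fatou's lemma gives a $\delta$, depending only on $(F,\beta_0^*,B)$, with $\mathcal I_\infty(\delta)\ge\delta^2I_F/9$. By monotone convergence, $\mathcal I_n(\delta)\ge\delta^2I_F/10$ for large $n$. This $\delta$ is admissible when $n/H$ is large.

(b) If $B\le1$, then $\mathcal I_n(1)\ge cB^2$, and we take $\delta=1$. If $B>1$, take $\delta=\max(1/B,C'H/n)$ with $C'$ a large absolute constant. For $0<Z<\delta$, the interval $[\theta^*(Z-\delta),\theta^*(Z)]$ contains $\beta_0^*$ and has length at least one, so $h^2\ge c$. Thus $\mathcal I_n(\delta)\ge c\delta$. Hence $\delta$ is admissible and $\alpha\le C\sqrt{\delta H/n}$.

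(c) Here $h^2(\theta,\theta')=1-\exp\{-(e^{\theta/2}-e^{\theta'/2})^2/2\}$. Take $\delta=e^{-B^2/2}/B$. For $0<Z\le B$, the second factor in (7) equals one and $h^2\ge cB^2\delta^2e^{BZ}$. Therefore $\mathcal I_n(\delta)\ge cB^2\delta^2e^{B^2/2}=ce^{-B^2/2}$, which gives the claim.

(d) Restricting (7) to $|Z|\le2$ gives $\mathcal I_n(\delta)\ge cn\delta$ for $n^{-2}\le\delta\le n^{-1}$. So $\delta=C'H/n^2$ is admissible, and $\alpha\le\delta$. ■

**Proof of Theorem 2.** It suffices to prove $\|\hat\beta-\beta^*\|_H\le r$. Condition on $\hat x$ satisfying (23), and write $\hat\beta=\hat B\hat u$. Then
$$
\|\hat\beta-\beta^*\|_H\le C|\hat B-B|+CB\alpha. \tag{24}
$$

(a) The estimator is unchanged when $\hat x$ is rescaled, so take $\hat x=\hat u$. Given $|S|$ and $|D|$, the odds of $S<0$ against $S>0$ are $e^{-B|D||S|}$. Thus
$$
g(s):=\mathbb E\big[Se^{-s|D|S_+}\big]=\mathbb E\big[S_+(e^{-s|D|S_+}-e^{-B|D|S_+})\big].
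$$
For $0<\epsilon<1$, the mean value theorem gives $g(B(1-\epsilon))\ge\epsilon q$ and $g(B(1+\epsilon))\le-\epsilon q$.

For $s\ge0$, the map $x\mapsto xe^{-s|D|x_+}$ is 1-Lipschitz and bounded in absolute value by $|x|$. Hence the summands in (8) are sub-Gaussian with an absolute constant, and their mean differs from $g(s)$ by at most $C\alpha$. At both points $s=B(1\pm\epsilon)$, their average is within $C(\alpha+\sqrt{H/n})$ of $g(s)$ outside probability $Ce^{-H}$.

Take $\epsilon=C'(\alpha+\sqrt{H/n})/q$ with $C'$ large. The left side of (8) is continuous and nonincreasing in $s$, and it changes sign between these two points. So $|\hat B-B|\le B\epsilon$, and (24) applies.

(b) Let $u,u'$ be $\Sigma$-unit vectors, and put $\theta=\theta^*(u^\top\mathbf X)$ and $\theta'=\theta^*(u'^\top\mathbf X)$. By Gaussian integration by parts, the two Kullback–Leibler divergences between these models sum to
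$$
\mathbb E\big[(\phi'(\theta)-\phi'(\theta'))(\theta-\theta')\big]=I_F\|u-u'\|_\Sigma^2. \tag{25}
$$

For a regression function $\vartheta$, put $\mathcal H^2(\vartheta)=\mathbb Eh^2(\theta^*(Z),\vartheta(\mathbf X))$. For a two-dimensional linear space of regression functions, [1, Theorem 1] states that the $\rho$-estimator satisfies
$$
\mathcal H^2(\hat\vartheta)\le150\inf_\vartheta\mathcal H^2(\vartheta)+C(\log n+t)/n
$$
with probability at least $1-e^{-t}$, in every exponential family. Take $t=H$, and bound the infimum by (25) with $u'=\hat u$. This gives $\mathcal H^2(\hat\vartheta)\le C\varepsilon^2$.

Write $\hat\vartheta(\mathbf X)-\theta^*(Z)=\Delta=a_0+a_1Z+a_2Z'$, with $Z'$ standard normal and independent of $Z$. Then $a_1^2+a_2^2=\|\hat\beta-\beta^*\|_\Sigma^2$. The event $|Z|\le1/\bar B$ has probability at least $c/\bar B$, and on it (6) gives $h^2\ge cc_*\min(\Delta^2,1)$.

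Conditionally on this event, the second moment of $\Delta$ is comparable to $a_0^2+a_1^2/\bar B^2+a_2^2$, and the fourth moment is at most $C$ times the square of the second. The Paley–Zygmund inequality gives
$$
\mathcal H^2(\hat\vartheta)\ge\frac{cc_*}{\bar B}\min\Big\{1,\frac{\|\hat\beta-\beta^*\|_\Sigma^2}{\bar B^2}\Big\}.
$$
By the condition on $\varepsilon$, it follows that $\|\hat\beta-\beta^*\|_\Sigma^2\le C\bar B^3\varepsilon^2/c_*$.

Finally, $|\hat B-B|\le\|\hat\beta-\beta^*\|_\Sigma+CB\alpha$. Since $I_F\ge cc_*B^2/\bar B$, we also have $B^2\alpha^2\le C\bar B\varepsilon^2/c_*$. Now apply (24). ■

**Proof of Theorem 3.** Let $e_1$ be a coordinate vector in the first clique. From the other cliques form $k-1$ disjoint batches, each with at least $\sqrt M$ cliques. Draw a unit vector $w$ by choosing one clique uniformly from each batch and filling its coordinates with independent signs times $((k-1)N)^{-1/2}$.

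Fix a possible value $w'$. Hoeffding's inequality gives $\mathbb P(w^\top w'>1/2)\le e^{-(k-1)N/8}$. This event also requires more than half of the chosen cliques to agree, so its probability is at most $2^{k-1}M^{-(k-1)/4}$. A maximal 1-separated set $\mathcal W$ of such vectors therefore has $\log|\mathcal W|\ge cH_G$ and $|\mathcal W|\ge16$.

For $0<\epsilon\le1/2$, put $u_w=\sqrt{1-\epsilon^2}\,e_1+\epsilon w\in\mathcal U$. These vectors have pairwise distances in $[\epsilon,2\epsilon]$. Let $w$ be uniform on $\mathcal W$. By Fano's inequality, every test for $w$ errs with probability at least $1/2$ if the mutual information between $w$ and its input is at most $\frac14\log|\mathcal W|$. An error of the nearest-point test based on $\tilde u$ implies $\|\tilde u-u_w\|_2\ge\epsilon/2$.

(a) By (25), the mutual information is at most $4nI_F\epsilon^2$. Take $\epsilon=c\min\{1,\sqrt{H_G/(nI_F)}\}$.

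(b) It suffices to bound the mutual information by $Cn\epsilon$. If $B\le1/\epsilon$, this follows from (25) and $I_F\le B$.

If $B>1/\epsilon$, write $2Y-1=\operatorname{sgn}(\beta_0^*+Bu_w^\top\mathbf X+\Xi)$ with $\Xi$ an independent logistic variable. Put $X^{(1)}=e_1^\top\mathbf X$. Entropy is at most cross-entropy, so the conditional entropy of $Y$ given $\mathbf X$ is at most
$$
\mathbb E\log\big(1+e^{-(2Y-1)X^{(1)}/\epsilon}\big)\le\mathbb Ee^{-|X^{(1)}|/\epsilon}+\mathbb E\Big[\frac{|X^{(1)}|}\epsilon\,1\{(2Y-1)X^{(1)}<0\}\Big]\le C\epsilon. \tag{26}
$$
For the last inequality, a sign disagreement forces $|X^{(1)}|\le2\epsilon(|w^\top\mathbf X|+1+|\Xi|)$, and the right side is independent of $X^{(1)}$. Since $w$ is independent of the predictors, summing (26) over the observations bounds the mutual information.

(c) The argument for (26) also applies to the noiseless sign of $u_w^\top(\mathbf X_i-\mathbf X_{i'})/\sqrt2$. These signs determine the ranks of $Z_1,\dots,Z_n$. Thus the predictors and the ranks together carry information at most $Cn^2\epsilon$ about $w$. With $\epsilon=c\min\{1,H_G/n^2\}$, every test based on them errs with probability at least $1/2$. We construct a model in which $\tilde u$ behaves like such a test.

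Cut $\mathbb R$ at $t_1<\dots<t_{m-1}$ into intervals of Gaussian measure at most $1/(100n^2)$, such that those meeting $[-3,3]$ are shorter than $\delta_0$. Let $\iota(z)$ be the number of the interval containing $z$. For any $y_1<\dots<y_m$, define $f_1=0$ and $f_{j+1}=f_j-(y_{j+1}-y_j)t_j$. Take $\beta_0^*=0$ and $F\{y_j\}\propto e^{Bf_j}$.

Away from the cut points, $y_jz+f_j$ is uniquely maximized at $j=\iota(z)$. As $B\to\infty$, the law of the sample therefore converges in total variation to that of the model $Y=y_{\iota(Z)}$, and $\mathcal I_\infty(\delta_0)\ge1/2$ for large $B$. It suffices to choose the $y_j$ so that the nearest-point test errs with probability greater than $1/4$ in this limit model.

Partition the space of designs into finitely many cells according to the array $(\iota(u_w^\top\mathbf X_i))_{w,i}$. For an $n$-element set $E\subset\mathbb N$, record the probability that the test outputs $w$ when the design is conditioned on a given cell and the responses are the elements of $E$ in a given order. Do this for every $w$, every cell of positive probability and every order. Rounding these numbers down to multiples of $1/100$ colors the $n$-element subsets of $\mathbb N$ with finitely many colors. By Ramsey's theorem, there is a set $\{y_1<\dots<y_m\}$ all of whose $n$-element subsets have the same color.

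In the limit model with these values, $w$ and the cell determine the responses. The responses are distinct with probability at least $0.99$. When they are distinct, replacing them by $y_1,\dots,y_n$ in the same order changes the conditional success probability by at most $0.01$. The modified test uses only the predictors and the ranks. Hence the original test errs with probability at least $1/2-0.02>1/4$. ■
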